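# The Logarithmic Price of Telescoping in Multilevel Monte Carlo Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo variational inference estimates a gradient by a telescoping sum of differences between parameter values. We determine how much can be gained by giving up telescoping.

Suppose that $T$ iterates are fixed in advance, that only variance bounds for the gradients and their pairwise differences are known, and that estimators see only sampled gradient values. For any budget of at least $4T$ evaluations, the best telescoping scheme is within a factor $O(\log T)$ of the minimax mean squared error. This factor is attained, for large budgets, on a sweep through a two-parameter Gaussian family. There the recursion of Fujisawa and Sato, the best telescoping scheme, and a network of differences with cycles have costs of order $T$, $\log^2T$, and $\log T$.

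We then consider uniform estimation over a cube of $2r$ parameters, for integrands with bounded derivatives up to order $r$. The minimax error of adaptive randomized algorithms with $n$ evaluations has order $n^{-1/2}\log n$. This closes the gap between $n^{-1/2}\log^{1/2}n$ and $n^{-1/2}\log^{3/2}n$ left by Heinrich and Sindambiwe (1999) in the critical case of parametric integration.

## 1. Introduction

Variational inference (VI) approximates a posterior by minimizing a free energy over a parametric family. For most models the gradient of this objective must be estimated by sampling, so the cost of inference depends on the variance of the estimator.

With reparameterization, the same noise can be used at two parameter values, and the resulting gradient difference has small variance when the values are close. Fujisawa and Sato (2021) built a multilevel Monte Carlo (MLMC) method on this fact. Their levels are the iterates of the optimizer. They sum the differences between consecutive iterates and optimize the sample size of each term.

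These levels all have the same evaluation cost, and the gradient is wanted at each of them. Any two iterates could therefore be compared, and the comparisons could contain cycles. This raises a question that sample allocation does not answer: *how much is lost by telescoping itself?*

In this paper, we show that the loss is at most logarithmic and that the logarithm does occur. Our contributions are the following.

- **A lower bound for arbitrary iterates.** For fixed iterates, known variance bounds, and a budget of at least $4T$, no estimator based on sampled gradient values beats the best telescoping scheme by more than $O(\log T)$ in worst-case mean squared error (Theorem 1). The estimator may be adaptive, biased, or nonlinear.
- **A matching example.** On a sweep through a Gaussian family with one latent variable, a network with cycles costs less than every telescoping scheme by a factor of order $\log T$ (Theorem 2).
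- **The critical case of parametric integration.** For $C^r$ integrands with $2r$ parameters, the optimal uniform error has order $n^{-1/2}\log n$ (Theorem 3). This improves both the multilevel upper bound and the known lower bound. Here the algorithm may also choose the noise values.

Section 2 gives the background, and Section 3 introduces difference networks. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Background

### 2.1 Reparameterized Gradient

Let $z=\mathcal T(\epsilon;\lambda)$ have distribution $q(z\mid\lambda)$, where the law of $\epsilon$ does not depend on $\lambda\in\mathbb R^d$. The gradient of the free energy is $\nabla\mathcal F(\lambda)=\mathbb E g_\lambda(\epsilon)$, with

$$g_\lambda(\epsilon)=\nabla_\lambda\big[\log q(\mathcal T(\epsilon;\lambda)\mid\lambda)-\log p(\mathbf x,\mathcal T(\epsilon;\lambda))\big].$$

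Fix iterates $\lambda_1,\dots,\lambda_T$ and write $g_t=g_{\lambda_t}(\epsilon)$. We add a *root* $0$ with $g_0\equiv0$, so that a plain gradient sample is also a difference. For a random vector, $\mathbb V[Y]=\mathbb E\|Y-\mathbb EY\|^2$.

### 2.2 Multilevel Gradient Estimator

Fujisawa and Sato estimate $\mathbb Eg_t$ by $\sum_{s\le t}Y_s$, where $Y_s$ averages $N_s$ fresh samples of $g_s-g_{s-1}$. Put $V_s=\mathbb V[g_s-g_{s-1}]$. The largest mean squared error over the iterates is $\sum_{s\le T}V_s/N_s$, which is the quantity minimized in their Theorem 1. Making it at most one takes $(\sum_s\sqrt{V_s})^2$ samples.

Their Lemma 3 gives a smaller bound for the variance conditional on the past. We always count the whole error.

### 2.3 Other Related Studies

| Study | Samples are combined along | Optimal among |
|---|---|---|
| Fujisawa and Sato (2021) | consecutive iterates | allocations on that chain |
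| Carlon et al. (2020) | selected iterates | allocations on that selection |
| Schaden and Ullmann (2020); Croci et al. (2023) | groups with known covariance | linear unbiased estimators |
| Heinrich and Sindambiwe (1999) | nested grids | all algorithms, in order, if $d\ne2r$ |
| **This work**, fixed iterates | networks | sampling estimators, asymptotically within a factor 2 |
| **This work**, uniform error | random local differences | all algorithms, in order, if $d=2r$ |

*Table 1: Earlier work and this work. Here $d$ is the number of parameters and $r$ the smoothness.*

**Recycling gradients.** SVRG (Johnson and Zhang, 2013), SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018), and the multi-iteration estimator of Carlon et al. (2020) all sum differences along one path from a plain estimate to the current iterate.

**Optimal combinations of samples.** When the covariance is known exactly, best linear unbiased estimators combine arbitrary groups of models, and Cowen-Breen et al. (2026) prove a minimax theorem in that setting. The link between measured differences and effective resistance is classical (Barooah and Hespanha, 2007). Xu (2019) studies the design of such networks. The estimator in Section 3 is thus not new. Our concern is its worst-case advantage over telescoping.

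**Parametric integration.** Estimating an integral at all parameter values was one of the first uses of MLMC. Heinrich and Sindambiwe (1999) found the optimal uniform error for $C^r$ integrands when $d\ne2r$. For $d=2r$, their lower bound is $n^{-1/2}\log^{1/2}n$ and their multilevel upper bound is $n^{-1/2}\log^{3/2}n$. See Daun and Heinrich (2014) for further smoothness classes. To our knowledge, this gap has remained open.

**Borrowed ideas.** The proof of Theorem 1 uses integrals like those in the theory of majorizing measures (Talagrand, 1990; Bednorz, 2006) and nested random samples as in Thorup and Zwick (2005). The bound for trees in Theorem 2 is a finite form of the critical exponent in branched transport (Devillanova and Solimini, 2007). A similar logarithmic saving occurs in planar matching (Ajtai, Komlós and Tusnády, 1984), and we adapt their stopped multiscale functions in Theorem 3.

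## 3. Difference Networks

### 3.1 Key Idea

A telescoping sum follows one path from the root to an iterate. If there are many paths, their sums can be averaged. In a planar grid, the short differences that resolve fine detail also provide many parallel routes between distant points. One set of samples then serves all scales, whereas MLMC pays for each scale separately.

### 3.2 Derivation

**Assumption 1 (Variance bounds).** A metric $\rho$ on $\{0,\dots,T\}$ is known, and $\mathbb V[g_t-g_s]\le\rho(s,t)^2$ for all $s,t$.

For a pair $e=\{s,t\}$ with $s<t$, let $Y_e$ average $N_e$ fresh samples of $g_t-g_s$. Define its *conductance* by $c_e=N_e/\rho_e^2$, where $\rho_e=\rho(s,t)$. If the sampled pairs form a connected graph, the *network estimator* is

$$(v_1,\dots,v_T)=\operatorname*{argmin}_{v:\ v_0=0}\ \sum_{e=\{s,t\}}c_e\|v_t-v_s-Y_e\|^2. \tag{1}$$

Let $b_e=\mathbf 1_t-\mathbf 1_s\in\mathbb R^T$, where $\mathbf 1_t$ is a coordinate vector and $\mathbf 1_0=0$. Put $L=\sum_ec_eb_eb_e^\top$. Then $R_N(t)=(L^{-1})_{tt}$ is the effective resistance between $t$ and the root.

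**Lemma 1 (Variance of a network).** Under Assumption 1, the estimator (1) is unbiased and $\mathbb V[v_t]\le R_N(t)$.

*Proof.* We have $v=L^{-1}\sum_ec_eb_eY_e$, which is unbiased. By independence, $\mathbb V[v_t]\le\sum_ec_e(b_e^\top L^{-1}\mathbf 1_t)^2=(L^{-1})_{tt}$. ∎

**Definition 1 (Three costs).** Treating sample sizes as real numbers, set

$$C_{\rm net}=\min\Big\{\sum_eN_e:\ \max_tR_N(t)\le1\Big\}.$$

Define $C_{\rm tree}$ by restricting the support of $N$ to a spanning tree, and $C_{\rm chain}$ by restricting it to consecutive iterates.

Mean squared error $\varepsilon^2$ needs $\varepsilon^{-2}$ times as many samples, apart from rounding. Each sample costs at most two evaluations.

On a tree, (1) is a telescoping sum. Conversely, if each iterate uses one path, replacing these paths by a shortest-path tree for the lengths $1/c_e$ does not increase any variance bound. Thus $C_{\rm tree}$ is the cost of the best telescoping scheme. The cost of the Fujisawa–Sato recursion is $C_{\rm chain}=(\sum_t\rho(t-1,t))^2$.

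## 4. Theoretical Analyses

### 4.1 Arbitrary Iterates

A *sampling estimator* has access to independent copies of $(g_1,\dots,g_T)$. It reads entries adaptively at unit cost and may read several entries of one copy. It does not see $\epsilon$. Define

$$\mathcal R_n=\inf_v\ \sup_g\ \max_t\ \mathbb E\|v_t-\mathbb Eg_t\|^2 .$$

The supremum is over all distributions satisfying Assumption 1. The infimum is over sampling estimators with expected cost at most $n$ on each of them.

**Proposition 1 (Networks are nearly minimax).** For every $n>0$, we have $\mathcal R_n\ge C_{\rm net}/n$. For $n>T(T+1)$, we have $\mathcal R_n\le2C_{\rm net}/(n-T(T+1))$.

The proof is in Appendix B.1. It reduces our question to a comparison of trees with networks.

**Theorem 1 (Telescoping loses at most a logarithm).** For every metric $\rho$,

$$C_{\rm net}\le C_{\rm tree}\le400\,\lceil\log_23T\rceil\,C_{\rm net}.$$

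Consequently, under Assumption 1 and for $n\ge4T$, some telescoping estimator with at most $n$ evaluations has mean squared error at most $1600\lceil\log_23T\rceil\,\mathcal R_n$ at every iterate.

The proof is in Appendix B.2. The factor depends neither on the dimension nor on the step sizes.

### 4.2 An Example Attaining the Logarithm

Take a standard normal posterior on $\mathbb R$, and let $z=m+\sigma\epsilon$ with $\epsilon\sim\mathcal N(0,1)$ and $\lambda=(m,\sigma)$. Then

$$g_\lambda-\mathbb Eg_\lambda=\big(\sigma\epsilon,\ m\epsilon+\sigma(\epsilon^2-1)\big).$$

Assumption 1 therefore holds with equality for the Euclidean distance between the points $(m,\sqrt3\sigma)$, with the root at the origin.

Let the $T=a^2$ iterates be the points $(1+i/a,\,1+j/a)$ of this plane, where $0\le i,j<a$. Visit the shells $\max(i,j)=0,1,2,\dots$ in alternating directions, so that consecutive iterates are grid neighbors.

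**Theorem 2 (Three different orders).** For these iterates, as $T\to\infty$,

$$C_{\rm chain}\asymp T,\qquad C_{\rm tree}\asymp\log^2T,\qquad C_{\rm net}\asymp\log T .$$

The last order is attained even if the estimate at step $t$ uses only the first $t$ iterates.

The proof is in Appendix B.3. It shows that the logarithm in Theorem 1 cannot be removed by any choice of restarts or reference points.

### 4.3 Uniform Estimation in the Critical Dimension

The same saving appears when the expectation is wanted at every parameter value. Fix integers $r,d'\ge1$ and let $d=2r$. Let $\mathcal C$ consist of the functions $g\in C^r([0,1]^d\times[0,1]^{d'})$ whose partial derivatives of order at most $r$, including order zero, are bounded by one. Put

$$u(\lambda)=\int g(\lambda,\epsilon)\,d\epsilon,\qquad e_n=\inf_{\hat u}\ \sup_{g\in\mathcal C}\ \mathbb E\|\hat u-u\|_\infty .$$

The infimum is over all randomized algorithms that evaluate $g$ at no more than $n$ adaptively chosen points $(\lambda,\epsilon)$. This includes quasi-Monte Carlo and importance sampling. The case $r=1$ has the two-parameter Lipschitz geometry of Section 4.2.

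**Theorem 3 (Exact order in the critical case).** If $d=2r$, there are constants $c,C>0$, depending only on $r$ and $d'$, such that for all $n\ge2$,

$$c\,\frac{\log n}{\sqrt n}\le e_n\le C\,\frac{\log n}{\sqrt n}.$$

*Sketch of proof.* For the upper bound, we integrate sampled local differences against a kernel of size $|x-y|^{-d/2}$. After truncation, the squared norm of this kernel is logarithmic.

For the lower bound, we superpose Gaussian bumps on $k\asymp\log n$ scales, each with weight $k^{-1/2}$. The sum must be stopped wherever its derivatives grow too large. A stopping level can reveal up to $\log k$ bits, which would weaken the bound. We therefore randomize the stopping rule so that it reveals only a bounded amount of information. The complete proof is in Appendices B.4–B.6.

## 5. Conclusion

For fixed iterates and known variance bounds, optimally arranged telescoping can be improved by a factor of order $\log T$, and no sampling estimator does better. For $C^r$ integrands with $2r$ parameters, a related saving gives the optimal uniform error $n^{-1/2}\log n$.

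The results have two limitations. First, the iterates do not depend on the estimates, and the tree in Theorem 1 is chosen with knowledge of all of them. The sequence in Theorem 2 is a prescribed sweep, not a gradient descent trajectory. Second, the minimax lower bounds concern whole classes of integrands. A particular variational model may have additional structure that permits faster estimation.

## Appendix A. Standard Facts

**(F1) Resistance** (Levin and Peres, 2017). For any nonconstant function $f$ on the vertices,

$$R_N(t)\ge\frac{(f(t)-f(0))^2}{\sum_{e=\{y,z\}}c_e(f(y)-f(z))^2}.$$

Effective resistance satisfies the triangle inequality and does not increase when edges are added. Between opposite corners of an $a\times a$ grid with unit conductances, it is $O(\log a)$.

**(F2) Relative entropy.** We use convexity, the chain rule, data processing, and the inequality $\mathbb E_\nu f\le{\rm KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^f$. For a standard Gaussian $\gamma$, the last gives $\|\mathbb E_\nu x\|^2\le2\,{\rm KL}(\nu\|\gamma)$.

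For discrete $\tau$ and any probability mass function $w$, mutual information satisfies $\mathrm I(\tau;Z)\le\mathbb E\log[\mathbb P(\tau\mid Z)/w(\tau)]$. It is subadditive over variables that are independent given $Z$.

**(F3) Bernstein's inequality.** Consider $J$ averages, each of $m$ i.i.d. variables bounded by $b$ and with second moment at most $s^2$. Their largest deviation from their means has expectation $O\big(s\sqrt{\log(2J)/m}+b\log(2J)/m\big)$.

**(F4) Box splines** (de Boor, Höllig and Riemenschneider, 1993, Chapter I). Take $d+r$ vectors in $\mathbb Z^d$, any $d$ of which are linearly independent. Their combination with independent uniform coefficients in $[0,1]$ has a compactly supported $C^{r-1}$ density. This density is a polynomial of total degree at most $r$ on each cell cut out by the integer translates of the hyperplanes spanned by $d-1$ of the vectors. For $d=2$ and $r=1$, the usual piecewise linear hat function is an example.

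## Appendix B. Proofs

### B.1 Proof of Proposition 1

For the upper bound, multiply an optimal allocation by $(n-T(T+1))/(2C_{\rm net})$ and round up. There are $T(T+1)/2$ pairs, so the cost is at most $n$. Lemma 1 gives the error bound.

For the lower bound, let $\mathcal W$ be the convex set of allocations with total one and connected support. Each $R_w(t)$ is convex in $w$, and $\max_tR_w(t)\ge C_{\rm net}$ by scaling. Hence the convex set

$$\{y:\ y\ge R_w\text{ coordinatewise for some }w\in\mathcal W\}$$

is disjoint from the open convex set $\{y:\max_ty_t<C_{\rm net}\}$. Separation gives a probability vector $\pi$ with $\sum_t\pi_tR_w(t)\ge C_{\rm net}$ on $\mathcal W$. Mixing $\pi$ with the uniform vector, we may assume that $\pi>0$, at the price of a factor $1-\varepsilon$.

Put $\Pi={\rm diag}(\pi)$. The function ${\rm tr}(\Pi L_w^{-1})$ diverges as $L_w$ becomes singular, so it has a minimizer in $\mathcal W$. Write $L$ for the corresponding matrix and $\kappa\ge(1-\varepsilon)C_{\rm net}$ for the minimum. Differentiating toward the allocation concentrated on $e$, as in Kiefer and Wolfowitz (1960), gives

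$$b_e^\top L^{-1}\Pi L^{-1}b_e\le\kappa\rho_e^2\qquad\text{for every pair }e.$$

Set $\Phi=\kappa^{-1/2}L^{-1}\Pi^{1/2}$. With $Z$ standard Gaussian, $(g_1,\dots,g_T)=\Phi(\theta+Z)$ then satisfies Assumption 1 for every $\theta\in\mathbb R^T$. We place these scalars in the first gradient coordinate.

Give $\theta$ the prior $\mathcal N(0,s^2I)$. Reading $j$ entries of a copy reveals an orthogonal projection of $\theta+Z$ of rank at most $j$. The estimator's choices depend only on earlier answers and its own randomness, so they contribute no further factor involving $\theta$ to the likelihood.

The posterior is therefore Gaussian. Its precision $J$ is $s^{-2}I$ plus the sum of these projections, so $\mathbb E\,{\rm tr}J\le n+T/s^2$. By Cauchy–Schwarz and Jensen, the $\pi$-weighted Bayes risk is at least

$$\mathbb E\,{\rm tr}(\Pi^{1/2}\Phi J^{-1}\Phi^\top\Pi^{1/2})\ge\mathbb E\frac{({\rm tr}\,\Pi^{1/2}\Phi)^2}{{\rm tr}J}\ge\frac{\kappa}{n+T/s^2}.$$

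Let $s\to\infty$ and $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 1

Only the upper bound on $C_{\rm tree}$ needs proof. Let $N$ attain $C_{\rm net}$, and define a measure on $\{1,\dots,T\}$ by

$$\mu(x)=C_{\rm net}/T+\sum_{e\ni x}N_e .$$

Its total mass is at most $3C_{\rm net}$. Its normalization $\bar\mu$ satisfies $\bar\mu(x)\ge1/(3T)$. Write $B(x,s)$ for the open ball.

**Step 1: a good network puts enough mass near every point.** Fix $x\ne0$. For $i\ge0$, put

$$s_i=2^{-i}\rho(0,x),\qquad m_i=\mu(B(x,s_i)),\qquad S=\sum_is_i^2/m_i<\infty.$$

Let $a(s)=s_i/m_i$ on $(s_{i+1},s_i]$, and let $a(s)=0$ for $s>s_0$. Define $f(y)=\int_{\rho(x,y)}^\infty a(s)\,ds$. Then $f(0)=0$ and $f(x)=S/2$. For $e=\{y,z\}$, the triangle inequality gives

$$\frac{(f(y)-f(z))^2}{\rho_e^2}\le\sum_i\frac{s_i^2}{m_i^2}\,\mathbf 1\{e\text{ has an endpoint in }B(x,s_i)\}.$$

Multiplying by $N_e$ and summing shows that the denominator in (F1) is at most $S$. Thus $1\ge R_N(x)\ge S/4$, and

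$$\int_0^{\rho(0,x)}\frac{2s\,ds}{\mu(B(x,s))}\le\sum_i\frac{3s_{i+1}^2}{m_{i+1}}\le12. \tag{2}$$

**Step 2: a random shallow tree.** Let $J=\lceil\log_23T\rceil$, and let the $U_x$ be independent and uniform on $[0,1]$. Set $A_0=\{0\}$ and

$$A_j=\{0\}\cup\{x:U_x\le2^j\bar\mu(x)\},\qquad1\le j\le J.$$

The set $A_J$ contains every point. Join each $x\in A_j\setminus A_{j-1}$ to a nearest point of $A_{j-1}$, at distance $\ell_x\le\rho(0,x)$. This gives a spanning tree of depth at most $J$. For $0<s\le\rho(0,x)$,

$$\mathbb P(x\in A_j\setminus A_{j-1},\ \ell_x\ge s)\le2^j\bar\mu(x)\exp\big(1-2^{j-1}\bar\mu(B(x,s))\big).$$

For $j=1$, this holds because the exponential is at least one. For $j\ge2$, the event requires $2^{j-1}\bar\mu(x)<1$, $U_x\le2^j\bar\mu(x)$, and $U_y>2^{j-1}\bar\mu(y)$ for every other $y$ in the ball.

Since $\sum_j2^j\exp(-2^{j-1}b)\le4/b$ for $b>0$, we obtain

$$\mathbb P(\ell_x\ge s)\le4\mathrm e\,\mu(x)/\mu(B(x,s)).$$

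By (2), $\mathbb E\ell_x^2\le48\mathrm e\,\mu(x)$. Some realization therefore has $\sum_x\ell_x^2\le144\mathrm e\,C_{\rm net}\le400\,C_{\rm net}$.

Give the edge from $x$ to its parent $J\ell_x^2$ samples. Each edge then has resistance $1/J$, so $C_{\rm tree}\le400J\,C_{\rm net}$.

Finally, rounding on a tree adds at most $2T$ evaluations. A budget $n\ge4T$ thus gives error at most $4C_{\rm tree}/n$, which is at most $1600J\,\mathcal R_n$ by Proposition 1. ∎

### B.3 Proof of Theorem 2

The chain has $C_{\rm chain}=(\sqrt2+(T-1)/a)^2\asymp T$. We prove that $C_{\rm net}=O(\log T)$ and $C_{\rm tree}=\Omega(\log^2T)$. Theorem 1 then gives the two reverse bounds.

**Networks.** First give all grid edges unit conductance. When an iterate other than the first is visited, it is within two edges, through visited points, of a completely visited square with corner $(0,0)$. At most one further edge reaches a point $(i,j)$ of that square with $i+j$ even.

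Put $l=(i+j)/2$. The points $(i,j)$ and $(l,l)$ are opposite corners of a visited subsquare, and so are $(l,l)$ and $(0,0)$. By (F1), the resistance to the first iterate, within the visited set, is at most $C\log a$.

Now give each grid edge conductance $2C\log a$, and give the edge from the root to the first iterate conductance $2$. All resistances to the root are at most one, using only visited points. There are at most $2a^2$ grid edges, each of squared length $a^{-2}$. The total sample size is therefore $O(\log a)$.

**Trees.** Take a feasible tree, and let $\pi_e$ be the fraction of iterates whose path to the root uses $e$. Averaging the constraints gives $\sum_e\pi_e\rho_e^2/N_e\le1$. Hence

$$\sum_eN_e\ge\Big(\sum_e\rho_e\sqrt{\pi_e}\Big)^2. \tag{3}$$

Fix $p\in[1/T,1/100]$ and put $s=\sqrt p$. Draw the edges with $\pi_e>p$ as segments. With the origin, they form a connected set $\Gamma$. Let $\Lambda$ be the sum of their lengths.

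A walk around this subtree has length $2\Lambda$. So the $s$-neighborhood of $\Gamma$ is covered by at most $1+2\Lambda/s$ disks of radius $2s$. Each disk contains at most $(4sa+1)^2\le25s^2T$ iterates.

If $s\Lambda<1/200$, at least half of the iterates are therefore at distance at least $s$ from $\Gamma$. Their paths reach $\Gamma$ through edges with $\pi_e\le p$, so $\sum_{\pi_e\le p}\pi_e\rho_e\ge s/2$. In either case,

$$\sqrt p\sum_{\pi_e>p}\rho_e+\frac1{\sqrt p}\sum_{\pi_e\le p}\pi_e\rho_e\ge\frac1{200}.$$

The integral of the left side against $dp/p$ over $(0,\infty)$ equals $4\sum_e\rho_e\sqrt{\pi_e}$. This is therefore at least $\frac1{200}\log(T/100)$, and (3) finishes the proof. ∎

### B.4 Proof of Theorem 3: Upper Bound

From now on, $c$ and $C$ denote positive constants depending only on $r$ and $d'$. Since $e_n\le1$ and $e_n$ is nonincreasing, it suffices in both bounds to treat large $n$.

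We use Sobolev's integral representation. Taylor's formula at $z$ reads

$$u(x)=\sum_{|\alpha|<r}\frac{(x-z)^\alpha}{\alpha!}\partial^\alpha u(z)+\sum_{|\alpha|=r}\frac{r(x-z)^\alpha}{\alpha!}\int_0^1s^{r-1}\partial^\alpha u(x+s(z-x))\,ds .$$

Average over $z\in[0,1]^d$, and substitute $y=x+s(z-x)$ in the remainder. The kernel there becomes $\frac r{\alpha!}(x-y)^\alpha$ times the integral of $s^{-d-1}$ over a subset of $[|x-y|/\sqrt d,\,1]$. Thus

$$u(x)=\sum_{|\alpha|\le r}\int W_\alpha(x,y)\,\partial^\alpha u(y)\,dy,\qquad|W_\alpha(x,y)|\le C|x-y|^{r-d}=C|x-y|^{-d/2}.$$

Set the kernels to zero where $|x-y|<n^{-1/d}$, and call the results $\overline W_\alpha$. This changes the right side by at most $Cn^{-1/2}$. Moreover,

$$|\overline W_\alpha|\le C\sqrt n,\qquad\int\overline W_\alpha(x,y)^2\,dy\le C\log n. \tag{4}$$

Let $\Delta_\varsigma^\alpha$ be the forward difference quotient in $\lambda$ with step $\varsigma$, set to zero if its stencil leaves the cube. Draw $m=\lfloor n/(r+1)^d\rfloor$ independent uniform pairs $(y_i,\epsilon_i)$. At each point $x$ of the grid of mesh $1/n$, put

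$$\hat u(x)=\frac1m\sum_{i=1}^m\sum_{|\alpha|\le r}\overline W_\alpha(x,y_i)\,\Delta_\varsigma^\alpha g(y_i,\epsilon_i).$$

This uses at most $n$ evaluations in total.

A difference quotient is an average of translates of the corresponding derivative, so it is bounded by one. Move these translations onto the kernels. Translation is continuous in $L^1$ and the grid is finite, so the extra bias tends to zero with $\varsigma$, uniformly over $\mathcal C$. Choose $\varsigma$ to make it at most $1/n$.

By (4) and (F3), the expected maximal error on the grid is at most $Cn^{-1/2}\log n$. Multilinear interpolation adds at most $C/n$. ∎

### B.5 Two Lemmas for the Lower Bound

**Lemma 2 (Growth of the posterior mean).** Let $\xi$ be a standard Gaussian vector. An observer adaptively takes a bounded number $\nu$ of steps. Each step reveals either

1. a linear functional of $\xi$, or
2. a discrete variable whose mutual information with $\xi$, given any history, is at most $I_0$.

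The observer may also see variables that are conditionally independent of $\xi$ given the history. If $\mathcal H$ is the final history, then

$$\mathbb E\big\|\mathbb E[\xi\mid\mathcal H]\big\|^2\le(2+4I_0)\,\mathbb E\nu .$$

*Proof.* Let $P$ project onto the span of the functionals observed so far. Let $H$ be the relative entropy of the conditional law of $(I-P)\xi$ with respect to the standard Gaussian on $\ker P$. Put $\Psi=\|P\xi\|^2+4H$. Initially $\Psi=0$, and (F2) shows that the squared norm of the posterior mean is always at most $\Psi$.

A discrete step raises the expectation of $H$ by its mutual information. A conditionally independent observation changes nothing.

For a linear step, we may assume that the answer is $y=\langle a,\xi\rangle$ for a unit vector $a\in\ker P$. Let $H_1$ be the relative entropy of the conditional law of $y$ with respect to $\mathcal N(0,1)$. By the chain rule, $H$ falls by $H_1$ in expectation. The term $\|P\xi\|^2$ rises by $y^2$, and (F2) with $f=y^2/4$ gives $\mathbb Ey^2\le4H_1+2\log2$.

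Each step thus raises $\Psi$ by at most $2+4I_0$ in conditional expectation. Summing over the steps proves the claim. ∎

For $D\in\mathbb R$, define

$$\varphi(D)=\frac1{1+\max(D,0)^2},\qquad h(D)=\min\{1,300\,\varphi(D)\}.$$

**Lemma 3 (Randomized stopping reveals little).** Let $D_i=D_0+\sum_{l<i}a_lZ_l$, where $D_0$ and $a_l\in[-1,1]$ are deterministic and the $Z_l$ are independent standard Gaussians. Given $Z$, a clock rings at each time $i\ge0$ independently with probability $h(D_i)$. Let $\tau$ be the time of its first ring. Then $\mathrm I(\tau;Z)\le9$. If $D_0=A\sqrt k$ with $A>0$, then $\mathbb P(\tau<k)\le1204/A^2$.

*Proof.* The derivative of $\varphi$ is Lipschitz, and $\varphi''\le6\varphi^2$ almost everywhere. Also $\varphi(D+y)\le2(1+y^2)\varphi(D)$. For $|a|\le1$, Taylor's formula gives

$$\mathbb E\varphi(D+aZ_0)\le\varphi(D)+12\,\mathbb E[Z_0^2(1+Z_0^2)^2]\,\varphi(D)^2=\varphi(D)\big(1+264\varphi(D)\big).$$

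Hence $\varphi(D_i)\mathbf 1\{\tau\ge i\}$ is a nonnegative supermartingale.

Similarly, $\mathbb E[1/\varphi(D+aZ_0)]\le1/\varphi(D)+1$, and $(1-h)(1/\varphi+1)\le1/\varphi-1$. So the expectation of $\mathbf 1\{\tau\ge i\}/\varphi(D_i)$ falls by at least $\mathbb P(\tau\ge i)$ at step $i$. With $s=1/\varphi(D_0)\ge1$, this yields $\mathbb E\tau\le s$.

The maximal inequality for the supermartingale gives $\mathbb P(s\varphi(D_\tau)\ge y)\le1/y$. Therefore $\mathbb E\log(s\varphi(D_\tau))\le1$.

Apply (F2) with $w(i)=s/((s+i)(s+i+1))$. Since $\mathbb P(\tau=i\mid Z)\le300\varphi(D_i)$, Jensen's inequality gives

$$\mathrm I(\tau;Z)\le\mathbb E\log\big[300\,s\varphi(D_\tau)(1+\tau/s)(2+\tau/s)\big]\le\log300+1+\log6<9 .$$

For the last claim, Kolmogorov's inequality shows that the walk stays above $A\sqrt k/2$ for $k$ steps, except with probability $4/A^2$. If it does, the ring probabilities sum to at most $1200/A^2$. ∎

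### B.6 Proof of Theorem 3: Lower Bound

**Step 1: nested cells and bumps.** Let $\psi_0$ be a box spline from (F4). Let $\psi$ be a positive multiple of $\psi_0-\psi_0(\cdot-z)$ for some nonzero $z\in\mathbb Z^d$. Then $\psi\ne0$ and $\int\psi=0$.

Choose a finite set $\mathcal A\subset\mathbb Z^d\setminus\{0\}$ containing the coordinate vectors and a normal to each hyperplane in (F4). For an integer $B\ge2$, let $\mathcal P_j$ consist of the open cells into which $[0,1]^d$ is cut by the hyperplanes $B^ja\cdot x\in\mathbb Z$, $a\in\mathcal A$. These partitions are nested. Each cell of $\mathcal P_j$ is an integer translate of a cell of $\mathcal P_0$, scaled by $B^{-j}$.

Fix $B$ so large that every cell of $\mathcal P_0$ contains the support of $\psi(Bx-z)$ for some $z\in\mathbb Z^d$. Then every $Q\in\mathcal P_j$ contains the support of a bump $\psi_Q(x)=\psi(B^{j+1}x-z_Q)$ with $z_Q\in\mathbb Z^d$. This bump is a polynomial of degree at most $r$ on each cell of $\mathcal P_{j+1}$. Normalize $\psi$ so that

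$$|\partial^\alpha\psi_Q|\le B^{j|\alpha|}\quad\text{almost everywhere, for }|\alpha|\le r.$$

Fix a depth $k$, to be chosen in Step 3. Sums over $Q$ run over $\mathcal P_0,\dots,\mathcal P_{k-1}$, and $j$ denotes the level of $Q$. For all coefficients $y_Q$,

$$\int\Big(\sum_Qy_QB^{jr}\psi_Q(x)\Big)^2dx\le C\sum_Qy_Q^2. \tag{5}$$

To see this, note that the functions $B^{jr}\psi_Q$ have bounded $L^2$ norms, because $d=2r$. Those on one level have disjoint supports. Suppose that $Q\subset Q'$ have levels $j>i$. Then $\psi_{Q'}$ varies by at most $CB^{i-j}$ on $Q$, and $\int\psi_Q=0$. The corresponding Gram entry is thus at most $CB^{-(j-i)(r+1)}$ in absolute value. Each $Q'$ has at most $CB^{2r(j-i)}$ descendants on level $j$, so this block of the Gram matrix has norm at most $CB^{-(j-i)}$. Summing over blocks proves (5).

On each level, $\sum_Q\psi_Q^2$ is at most one and has the same positive integral. Hence there is a set $G\subset[0,1]^d$ of volume at least $c$ such that

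$$\sum_Q\psi_Q(x)^2\ge ck\qquad(x\in G). \tag{6}$$

**Step 2: a stopped random field.** Attach a coefficient $\xi_Q$ to each cell of level less than $k$. Call the cells of $\mathcal P_k$ *leaves*. Along the path $Q_0\supset\dots\supset Q_k$ to a leaf, let $p_{Q_j}$ be the polynomial that agrees on $Q_j$ with

$$\sum_{i<j}\xi_{Q_i}B^{-ir}\psi_{Q_i}.$$

It has degree at most $r$, and its coefficients are linear in $\xi$. For $|\alpha|=r$, the constants $\partial^\alpha p_{Q_j}$ form a walk from zero. Its increments are $a_j\xi_{Q_j}$, with deterministic $|a_j|\le1$.

For each such $\alpha$ and each sign, let a clock ring at $Q$ with probability $h(A\sqrt k\pm\partial^\alpha p_Q)$, using independent uniform variables. Put $\omega_Q=1$ if no clock rings at $Q$ or at an ancestor, and $\omega_Q=0$ otherwise. Define

$$X=k^{-1/2}\sum_Q\omega_Q\,\xi_QB^{-jr}\psi_Q .$$

On a leaf, $X=k^{-1/2}p_{Q_\tau}$, where $\tau$ is the first level with a ring, capped at $k$.

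Since $h=1$ on $(-\infty,0]$, a cell without a ring has $|\partial^\alpha p_Q|<A\sqrt k$ for $|\alpha|=r$. Lower-order derivatives of $X$ are bounded by a geometric series. Thus the weak derivatives satisfy

$$\max_{|\alpha|\le r}\|\partial^\alpha X\|_\infty\le A+2k^{-1/2}\max_Q|\xi_Q|. \tag{7}$$

By Lemma 3, we can fix the constant $A$ so that, for standard Gaussian $\xi$, each given path has no ring with probability at least $7/8$.

**Step 3: the hard distribution.** Put

$$\ell=\lceil n^{1/(d+d')}\rceil,\qquad K=\ell^d,\qquad M=\ell^{d'},$$

so that $n\le KM\le Cn$. Let $k$ be the largest integer with $B^{kd}\le M^{1/4}$. Then $k\asymp\log K\asymp\log n$.

Let $\beta\in(0,1]$ be a constant to be chosen in Step 6. The constants $c,C$ do not depend on it. For $x\in G$, define

$$\eta=\beta\sqrt{k/M},\qquad\delta^x_Q=\eta B^{jr}\psi_Q(x).$$

At most one bump on each level is nonzero at $x$, so

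$$\|\delta^x\|^2\le\eta^2B^{kd}\le kM^{-3/4}. \tag{8}$$

Divide the parameter cube into $K$ subcubes with lower corners $\lambda^{(i)}$, and the noise cube into $M$ subcubes with lower corners $\epsilon^{(b)}$. Independently for each $i$, draw a fair bit $\theta_i$ and a uniform point $x_i\in G$. Given these, draw independent fields $X_{ib}$ with coefficients $\xi_{ib}\sim\mathcal N(\theta_i\delta^{x_i},I)$.

Let $\widetilde X_{ib}$ be a mollification of $X_{ib}$. Take its radius below $1/n$ and $B^{-k}$, and small enough to keep all supports inside the open cube. Fix a smooth probability density $\chi$ with compact support in $(0,1)^{d'}$, and set

$$g(\lambda,\epsilon)=c_0\,\ell^{-r}\sum_{i,b}\widetilde X_{ib}\big(\ell(\lambda-\lambda^{(i)})\big)\,\chi\big(\ell(\epsilon-\epsilon^{(b)})\big).$$

The number of coefficients is polynomial in $n$. With probability $1-o(1)$, they are all at most $C\sqrt k$ in absolute value. By (7), we then have $g\in\mathcal C$ if $c_0$ is a small enough constant.

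**Step 4: the integral determines the bits.** Write $\overline X_i=M^{-1}\sum_bX_{ib}$. Then

$$\overline X_i=k^{-1/2}\sum_Q\big(\theta_i\delta_Q^{x_i}\,\overline\omega_{iQ}+\zeta_{iQ}\big)B^{-jr}\psi_Q,$$

where

$$\overline\omega_{iQ}=\frac1M\sum_b\omega_{ibQ},\qquad\zeta_{iQ}=\frac1M\sum_b\omega_{ibQ}\big(\xi_{ibQ}-\theta_i\delta^{x_i}_Q\big).$$

The indicator $\omega_{ibQ}$ does not depend on $\xi_{ibQ}$. So $\zeta_{iQ}$ is conditionally centered Gaussian with variance at most $1/M$. With probability $1-o(1)$, all $|\zeta_{iQ}|$ are at most $C\sqrt{k/M}$. Their total contribution to $\overline X_i$ is then at most $C/\sqrt M$ in the uniform norm.

By (8), the shift changes the law of one field's variables by $o(1)$ in total variation. Each field thus has no ring on the path to $x_i$ with probability at least $3/4$. By Hoeffding's inequality, with probability $1-o(1)$, we have $\overline\omega_{iQ}\ge1/2$ along this path for every $i$. If $\theta_i=1$, then (6) gives

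$$\overline X_i(x_i)\ge\frac{\eta}{2\sqrt k}\sum_Q\psi_Q(x_i)^2-\frac C{\sqrt M}\ge\frac{c\beta k-C}{\sqrt M}.$$

On subcube $i$, the integral $u$ is $c_0K^{-1/2}$ times the mollified and rescaled $\overline X_i$. Mollification changes $\overline X_i$ by at most $C/n$.

Consequently, there is a number $\varepsilon_*\ge c\beta k/\sqrt n$ and an event $\mathcal E$ of probability $1-o(1)$ on which the following hold:

-   $g\in\mathcal C$;
-   the supremum of $|u|$ on subcube $i$ is at most $\varepsilon_*$ if $\theta_i=0$;
-   this supremum is at least $3\varepsilon_*$ if $\theta_i=1$.

On $\mathcal E$, any estimate with uniform error less than $\varepsilon_*$ recovers every bit by thresholding.

**Step 5: each evaluation reveals little.** A value of $g$ is determined by the polynomials of one field $X_{ib}$ on at most $C$ leaves. We strengthen the oracle by answering one *leaf query* for each of them.

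Consider a new leaf with path $Q_0\supset\dots\supset Q_k$. Let $Q_a$ be its first cell that contains no previously queried leaf of this field. If a clock rang before level $a$, the answer is already known from an earlier query. Otherwise, reveal the following in order:

1. the polynomial $p_{Q_a}$;
2. the stopping level $\tau$;
3. the polynomial $p_{Q_\tau}$.

Let $\mathcal H$ be the final history, including the algorithm's randomness. Every answer involves the variables of only one field. Conditioning a product measure on a function of one factor leaves a product measure. By induction, the $K$ groups of variables indexed by $i$ are independent given $\mathcal H$.

Fix $i$. Let $\mathbb P_0$ be the law given $\theta_i=0$, and let $\mathbb P_x$ be the law given $\theta_i=1$ and $x_i=x$. Under $\mathbb P_0$, the same argument shows that the vectors $\xi_{i1},\dots,\xi_{iM}$ are independent given $\mathcal H$.

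Items 1 and 3 consist of at most $C$ linear functionals. After item 1, the coefficients and uniform variables at $Q_a,\dots,Q_{k-1}$ have not affected the history, so they retain their original law. Under $\mathbb P_0$, each clock therefore follows a walk as in Lemma 3, from a known starting value. We extend this walk by zero increments beyond level $k$.

The clocks are independent given $\xi$, and $\tau$ is a function of their first ring times. By Lemma 3 and (F2), item 2 has conditional mutual information at most $C$.

Let $n_i$ count the evaluations in parameter subcube $i$, and put $\hat\xi_b=\mathbb E_0[\xi_{ib}\mid\mathcal H]$. Lemma 2 gives

$$\sum_b\mathbb E_0\|\hat\xi_b\|^2\le C\,\mathbb E_0n_i. \tag{9}$$

We now convert (9) into a bound on relative entropy. Put

$$s=\|\delta^x\|^2,\qquad E_b=\exp\big(\langle\delta^x,\xi_{ib}\rangle-s/2\big),\qquad L_b=\mathbb E_0[E_b\mid\mathcal H].$$

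By conditional independence, $d\mathbb P_x/d\mathbb P_0=\prod_bL_b$ on $\mathcal H$. For every $y>0$,

$$y-1-\log y\le\frac{(y-1)^2}y\le2(y-1)^2+\frac{4(y-1)^4}y .$$

The function $(y-1)^4/y$ is convex, and $s\le1$ for large $n$. Jensen's inequality gives

$$\mathbb E_0\frac{(L_b-1)^4}{L_b}\le\mathrm e^{3s}-3\mathrm e^s+2\le Cs^2$$

and

$$\mathbb E_0\big(L_b-1-\langle\delta^x,\hat\xi_b\rangle\big)^2\le\mathrm e^s-1-s\le Cs^2 .$$

Since $\mathbb E_0L_b=1$, the laws of the history satisfy

$${\rm KL}(\mathbb P_0\|\mathbb P_x)\le4\sum_b\mathbb E_0\langle\delta^x,\hat\xi_b\rangle^2+CMs^2 .$$

The last term is $o(1)$ by (8), and $\hat\xi_b$ does not depend on $x$.

Let ${\rm KL}_i$ be the relative entropy of the history given $\theta_i=0$ with respect to the history given $\theta_i=1$. Average the preceding bound over $x\in G$. Convexity, (5), and (9) give ${\rm KL}_i\le C\eta^2\,\mathbb E_0n_i+1$. Since $\mathbb E_0n_i\le2\mathbb En_i$ and $\sum_in_i\le KM$,

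$$\frac1K\sum_i{\rm KL}_i\le C\beta^2k+1. \tag{10}$$

**Step 6: the bits cannot all be recovered.** Choose $\beta$ so small that the right side of (10) is at most $\frac18\log K-1$ for large $n$.

Let $O_i$ be the posterior odds of $\theta_i=1$. Under $\theta_i=0$, we have $\mathbb E_0O_i\le1$ and $\mathbb E_0[-\log O_i]={\rm KL}_i$. Hence $\mathbb E_0[(-\log O_i)_+]\le{\rm KL}_i+1$. Markov's inequality yields

$$\mathbb P_0(O_i<K^{-1/2})\le\frac{2({\rm KL}_i+1)}{\log K},\qquad\mathbb P_0(O_i>K^{1/2})\le K^{-1/2}.$$

Call $i$ *undecided* if $K^{-1/2}\le O_i\le K^{1/2}$. On average over $i$, this has probability at least $1/2$ given $\theta_i=0$. The expected fraction of undecided indices is thus at least $1/4$. With probability at least $1/7$, this fraction is at least $1/8$.

The bits are independent given $\mathcal H$. On the event just described, any guess of all of them is correct with conditional probability at most

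$$\Big(1-\frac1{1+\sqrt K}\Big)^{K/8}=o(1).$$

Every decoding rule therefore fails with probability at least $1/7-o(1)$. By Step 4,

$$\sup_{g\in\mathcal C}\mathbb E\|\hat u-u\|_\infty\ge\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat u-u\|_\infty\big]\ge\big(\tfrac17-o(1)\big)\varepsilon_*\ge c\beta\,\frac{\log n}{\sqrt n}.$$

Since $\beta$ depends only on $r$ and $d'$, this proves the lower bound. ∎
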